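\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\dH}{{\rm d}H}
\newcommand{\frkc}{\mathfrak{c}}
\newcommand{\mrg}{\mathsf{m}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Functional delta residuals without a functional central limit theorem and a converse for simultaneous confidence bands of moment based statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Functional delta residuals yield simultaneous confidence bands for smooth functions of the first $r$ pointwise moments of a random process, provided that the sample moments satisfy a functional central limit theorem (fCLT). We remove this requirement. Suppose only that the paths are continuous, that the pointwise moment of order $2r$ is finite and continuous, and that the asymptotic variance is positive. Then delta residuals on a data-driven grid, together with a margin computed from two half samples, give a band with asymptotically exact coverage. No modulus of continuity, entropy bound or moment of the supremum norm is needed. The band shrinks at the rate of the estimator, and under the fCLT it agrees asymptotically with the band of Telschow, Davenport and Schwartzman. For continuous Gaussian limits we also prove converse theorems, which deduce the fCLT from the coverage of their bands at a single level.
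\end{abstract}

\section{Introduction}

Simultaneous confidence bands (SCBs) are one of the main reasons for treating functional data as random elements of the space $C(S)$ of continuous functions on a compact set. The usual construction has two steps. A functional central limit theorem (fCLT) is derived from a regularity condition on the sample paths. A quantile of the maximum of the Gaussian limit is then estimated by simulation, by a multiplier bootstrap or by the Gaussian kinematic formula \cite{Degras,CLO,DKA,TS}.

Telschow, Davenport and Schwartzman \cite{TDS} (hereafter TDS) extended this construction to non-linear parameters. Their main theorem starts from an fCLT and from residuals that estimate its covariance. It states that applying the estimated derivative of a transformation to these residuals gives processes, the functional delta residuals, which estimate the covariance of the transformed limit. For moment-based statistics, such as Cohen's $d$, skewness and kurtosis, they deduce a multiplier fCLT and asymptotically exact SCBs \cite[Theorems 1--4]{TDS}. If moments of $X$ up to order $r$ are involved, they assume that $|X(s)-X(t)|\le L|s-t|^\gamma$, where $L$ and $X(s)$ have $2r$ moments.

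We ask how much of this is needed. The parameter, its estimator and the standard error are defined pointwise. The fCLT concerns entire paths, and it can fail for a bounded process whose Gaussian counterpart is continuous \cite{SD}. The known ways around it use other global conditions. Gaussian approximation of suprema uses entropy bounds and moments of an envelope \cite{CCK14}, and the sharp bounds for maxima in \cite{CCKK} restrict the logarithm of the number of points. The resampling regions of \cite{ABR} assume symmetric or bounded data. Closest to our problem are the recent bands for the mean of Bastian and Kutta \cite{BK} and Bastian \cite{Bastian}, which replace the fCLT by smoothness of the parameter. Theorem 1 of \cite{Bastian} assumes more than two moments of $\|X\|_\infty$, a bounded Gaussian counterpart, and a mean that is interpolated with error $o(N^{-1/2})$ on a grid of polynomial size.

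Our main result, Theorem \ref{thm:SCB}, needs none of these conditions. It gives an SCB with asymptotic coverage exactly $1-\alpha$ for every continuous process such that $s\mapsto\E X^{2r}(s)$ is finite and continuous and the asymptotic variance is positive. Whenever the fCLT holds, in particular under the assumptions of TDS, this band differs from theirs by $o_\Prb(N^{-1/2})$. On the way, Theorem \ref{thm:boot} shows that delta residuals on a data-driven grid always estimate the limiting covariance uniformly, and that their multiplier bootstrap converges as soon as the limit process is continuous. Theorems \ref{thm:single} and \ref{thm:chart} show that the original band has to be modified. For example, if the Gaussian limit is continuous, the band of TDS for the mean is asymptotically valid at one level if and only if the fCLT holds. Gin\'e and Zinn \cite{GZ} characterized the fCLT by convergence of the whole bootstrap process. Here one coverage probability, or one bootstrap quantile, is enough.

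Several ingredients come from elsewhere. The margin rests on the ghost sample argument of empirical process theory \cite[Section 2.3]{VW}. Half-sample discrepancies serve as error bounds in \cite{BBL}, and one half of a sample selects a direction for the other half in \cite{KR}. Empirical processes that are modified, using the true law, so as to converge without the Donsker property appear in \cite{MZ}. Lemma \ref{lem:lind} uses the smooth maximum as in \cite{Chatterjee,CCK13}, and Lemma \ref{lem:insert} is a contiguity argument in the sense of Le Cam.

Section \ref{sec:general} fixes the notation and introduces the margin. Section \ref{sec:moments} constructs the grid and proves the main result. Section \ref{sec:converse} contains the converse theorems. Section \ref{sec:model} computes the coverage of both bands in a bounded model and bounds the width of any valid band from below. Three auxiliary lemmas are proved in the appendix.

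\section{Functional Delta Residuals}\label{sec:general}

Let $(S,d)$ be a compact metric space and fix a sequence $t_1,t_2,\ldots$ that is dense in $S$. For $f\in C(S,\R^K)$ put
\[
\|f\|_\infty=\max_{s\in S}|f(s)|,\qquad w(f,r)=\max_{d(s,t)\le r}|f(s)-f(t)| .
\]
Here $|\cdot|$ is the Euclidean norm, and $|\cdot|_\infty$ will be the maximum norm of a vector. Weak convergence is denoted by $\rightsquigarrow$, and constants $C$ do not depend on $N$. The probability space is complete, and points attaining an extremum are chosen measurably. We use Mourier's law of large numbers: averages of i.i.d. elements of a separable Banach space with integrable norm converge almost surely to their mean.

Let $Y,Y_1,Y_2,\ldots$ be i.i.d. in $C(S,\R^K)$ with law $P$, and let $H\in C^1(\R^K)$. Moment-based statistics correspond to $Y=(X^{r_1},\ldots,X^{r_K})$. Define, pointwise in $s$,
\[
\theta=\E Y,\qquad \eta=H(\theta),\qquad \xi=Y-\theta,\qquad \psi=\dH_\theta\,\xi ,
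\]
and $\xi_n=Y_n-\theta$. Let $\frkc(s,t)=\E[\xi(s)\xi(t)^T]$, $\tilde\frkc(s,t)=\E[\psi(s)\psi(t)]$ and $\sigma^2(s)=\tilde\frkc(s,s)$. Our assumptions are:
\begin{enumerate}
\item[(A1)] $s\mapsto\E|Y(s)|^2$ is finite and continuous;
\item[(A2)] $\sigma(s)>0$ for all $s\in S$.
\end{enumerate}
The second is needed to standardize and is implicit in \cite[Theorem 4]{TDS}. Almost sure convergence and convergence of second moments imply convergence in $L^2$. Hence (A1) makes $s\mapsto Y(s)$ continuous in $L^2$. In particular, $\theta$, $\frkc$ and $\sigma$ are continuous, and $\{|Y(s)|^2:s\in S\}$ is uniformly integrable.

Let $G$ be a zero-mean Gaussian process with covariance $\frkc$, and put $\tilde G=\dH_\theta G$ and $Z=\tilde G/\sigma$. We call such a process continuous if it has a version with continuous paths. This does not follow from (A1).

With $\hat\theta_N=N^{-1}\sum_{n\le N}Y_n$ and $\hat\eta_N=H(\hat\theta_N)$, the functional delta residuals of TDS and their empirical covariance are
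\[
\tilde R_{N,n}=\dH_{\hat\theta_N}(Y_n-\hat\theta_N),\qquad
\hat\frkc_N(s,t)=\frac1N\sum_{n=1}^N\tilde R_{N,n}(s)\tilde R_{N,n}(t).
\]
Put $\hat\sigma_N^2(s)=\hat\frkc_N(s,s)$. The multipliers $g_1,g_2,\ldots$ are i.i.d. and independent of the data, and they are standard normal unless stated otherwise. We write $\Prb_g$ and $\E_g$ for probability and expectation given the data, and set
\begin{gather*}
W_N=\sqrt N(\hat\theta_N-\theta),\qquad D_N=\sqrt N(\hat\eta_N-\eta),\qquad
\tilde G^g_N=\frac1{\sqrt N}\sum_{n=1}^Ng_n\tilde R_{N,n},\\
T_N=D_N/\hat\sigma_N,\qquad T_N^g=\tilde G_N^g/\hat\sigma_N ,
\end{gather*}
where $0/0=0$ and $|x/0|=\infty$ for $x\neq0$. If $Z$ is continuous, Lemma \ref{lem:support} gives a unique $q_\alpha$ with $\Prb(\|Z\|_\infty\le q_\alpha)=1-\alpha$ for each $\alpha\in(0,1)$. The band of TDS, with the standard error estimated from the residuals, is
\begin{equation}\label{eq:plain}
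\hat\eta_N(s)\pm q_\alpha\hat\sigma_N(s)/\sqrt N .
\end{equation}
We call it the \emph{plain band}. It covers $\eta$ exactly when $\|T_N\|_\infty\le q_\alpha$.

The role of the fCLT is to make the oscillation of $D_N$ small. We will estimate this oscillation from the data. The idea is easiest to see for the mean. Let $U$ and $V$ be the errors of the means of two half samples, multiplied by $\sqrt N$. Their difference is observable. Choose the pair of nearby points at which the increment of $U$ is largest. This pair is independent of $V$, so the increment of $V$ there has small variance, however rough the paths are. Thus $w(U,r)$ is at most $w(U-V,r)$, up to a small error.

\begin{definition}
Let $\hat\eta^{(1)}$ and $\hat\eta^{(2)}$ be the plug-in estimators of $\eta$ from the first $\lfloor N/2\rfloor$ observations and from the remaining ones. The \emph{margin} at distance $r\geq 0$ is
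\[
\mrg_N(r)=2\,w(\hat\eta^{(1)}-\hat\eta_N,r)+2\,w(\hat\eta^{(2)}-\hat\eta_N,r)
\]
if this number is at most $N$, and $\mrg_N(r)=\infty$ otherwise.
\end{definition}

Note that $\mrg_N(0)=0$. The threshold $N$ only serves to avoid a growth condition on $H$.

\begin{proposition}\label{prop:margin}
Assume (A1). For every $\epsilon>0$,
\[
\lim_{\delta\to0}\limsup_{N\to\infty}\Prb\Big(w(D_N,r)>\sqrt N\,\mrg_N(r)+\epsilon\ \text{ for some }r\le\delta\Big)=0 .
\]
\end{proposition}

\begin{proof}
The processes $U=\sqrt N(\hat\eta^{(1)}-\eta)$ and $V=\sqrt N(\hat\eta^{(2)}-\eta)$ are independent. Let $W$ be $\sqrt N$ times the average of the $\xi_n$ over the second half. Then $\sup_s\E|W(s)|^2\le C$. Since $\dH$ is uniformly continuous on bounded sets, there are numbers $\epsilon_N\to0$ such that $|W(s)|\le N^{1/4}$ implies $|V(s)-\dH_{\theta(s)}W(s)|\le\epsilon_N|W(s)|$. For $d(s,t)\le\delta$ and $x>0$, Chebyshev's inequality now gives
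\begin{equation}\label{eq:incr}
\Prb\big(|V(s)-V(t)|>x\big)\le C\,\frac{\Psi(\delta)+\epsilon_N^2}{x^2}+\frac C{\sqrt N},
\end{equation}
where $\Psi(\delta)=\max_{d(s,t)\le\delta}\E|\psi(s)-\psi(t)|^2$ tends to zero with $\delta$.

Put $x_k=\epsilon(6/5)^k$ and let $k_N=O(\log N)$ be the least $k\geq0$ with $x_k>N^{3/2}$. For each $0\le k\le k_N$ such that $w(U,\delta)\ge x_k$, select a pair $(s_k,s_k')$ of minimal distance with $|U(s_k)-U(s'_k)|\ge x_k$. These pairs depend only on $U$. By \eqref{eq:incr}, all selected pairs satisfy $|V(s_k)-V(s_k')|\le x_k/5$, except with probability
\begin{equation}\label{eq:exc}
C\epsilon^{-2}\big(\Psi(\delta)+\epsilon_N^2\big)+C(k_N+1)/\sqrt N .
\end{equation}
Outside this exceptional event, for all $r\le\delta$ and $k\le k_N$,
\[
w(U,r)\ge x_k\quad\Longrightarrow\quad w(U-V,r)\ge\tfrac45x_k .
\]
Fix $r\le\delta$ for which $y=\sqrt N\,\mrg_N(r)$ is finite. Then $w(U-V,r)\le y/2<\frac45x_{k_N}$, so $w(U,r)<x_{k_N}$. Hence either $w(U,r)<\epsilon$, or $x_k\le w(U,r)<x_{k+1}$ for some $k<k_N$. In the second case $w(U,r)\le\frac32w(U-V,r)\le\frac34y$. Thus $w(U,r)\le\epsilon+\frac34y$. The same argument applies with $U$ and $V$ interchanged. Finally,
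\[
D_N=\tfrac12(U+V)+\tfrac12(D_N-U)+\tfrac12(D_N-V),
\]
and the moduli of the last two terms add up to $y/4$. So $w(D_N,r)\le\epsilon+y$, and \eqref{eq:exc} proves the claim.
\end{proof}

\section{Delta Residuals for Moment-based Statistics without an fCLT}\label{sec:moments}

Proposition \ref{prop:margin} reduces the problem to a grid that becomes dense. Under (A1) the pointwise CLT may hold arbitrarily slowly, so we let the data choose the size of the grid. Assumptions (A1) and (A2) are in force throughout this section.

\subsection{A Gaussian Approximation on a Data-driven Grid}

Put $L_p=\log(3p)$, and let $\omega_R$ be the modulus of continuity of $\dH$ on the centred ball of radius $R$. Fix integers $p_N\to\infty$ such that
\begin{equation}\label{eq:cap}
L_{p_N}^3=O(\sqrt N),\qquad L_{p_N}\,\omega_R(N^{-1/4})\to0\quad\text{for every }R .
\end{equation}
Such a sequence exists by a diagonal argument and depends only on $H$. If $\dH$ is locally H\"older continuous, any positive integer power of $N$ will do.

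\begin{definition}
For $y\in C(S,\R^K)$ let $\kappa_N(y)$ be the largest $p\le p_N$ with
\[
L_p^3\max_{j\le p}|y(t_j)|\le\sqrt N,
\]
and let $\kappa_N(y)=1$ if there is none. The \emph{grid} is $\{t_1,\ldots,t_{\hat p}\}$, where $\hat p=\min_{n\le N}\kappa_N(Y_n)$. We put $M_N=\max_{j\le\hat p}|T_N(t_j)|$ and let $\hat q_\alpha$ be the $(1-\alpha)$-quantile of $\max_{j\le\hat p}|T_N^g(t_j)|$ under $\Prb_g$.
\end{definition}

For fixed $p$ and large $N$ we have $\Prb(\hat p<p)\le N\sum_{j\le p}\Prb(|Y(t_j)|>\sqrt NL_p^{-3})$, which tends to zero. Hence $\hat p\to\infty$ in probability.

\begin{lemma}\label{lem:grid}
On an extension of the probability space there are random $\hat p\times\hat p$ covariance matrices $\Gamma$ with the following properties. Given $\Gamma$, let $\zeta\sim N(0,\Gamma)$ and let $\Phi_N$ be the distribution function of $\max_j|\zeta_j|/\sqrt{\Gamma_{jj}}$.
\begin{enumerate}
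\item[(a)] In probability,
\[
\max_{j,k}|\Gamma_{jk}-\tilde\frkc(t_j,t_k)|\to0,\qquad L_{\hat p}\max_{j,k}|\hat\frkc_N(t_j,t_k)-\Gamma_{jk}|\to0 .
\]
With probability tending to one, $(2\tilde\frkc(t_j,t_k)-\Gamma_{jk})_{j,k}$ is positive semidefinite.
\item[(b)] $\Phi_N(\hat q_\alpha)\to1-\alpha$ in probability, and $\sup_x|\Prb(M_N\le x)-\E\Phi_N(x)|\to0$.
\item[(c)] $\Prb(M_N\le\hat q_\alpha+x_N)\to1-\alpha$ for all random variables $x_N=o_\Prb(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first remove the dependence between the grid and the sample. Let $\upsilon,\upsilon_1,\upsilon_2,\ldots$ be i.i.d. uniform on $(0,1)$ and independent of everything else. The variables $\kappa_N(Y_n)+\upsilon_n$, $n\le N$, have a continuous distribution. Let $\kappa^*$ be their minimum and $I$ the index attaining it, so that $\hat p=\lfloor\kappa^*\rfloor$. Let $\mathcal F_N$ be generated by $(I,Y_I,\kappa^*)$. Given $\mathcal F_N$, the curves $Y_n$, $n\ne I$, are i.i.d. with the law of $Y$ conditioned on
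\[
A=\{\kappa_N(Y)+\upsilon>\kappa^*\},
\]
where $\kappa^*$ is held fixed. The probability $a_N$ of $A^c$ is distributed as the minimum of $N$ uniform variables, so $Na_N=O_\Prb(1)$. It therefore suffices to prove conditional statements along deterministic sequences of conditioning values with $p=\hat p\to\infty$ and $a_N=O(1/N)$. Write $L=L_p$ and $\delta=L^{-3}$. All estimates below are uniform in $j,k\le p$.

\emph{Proof of (a):} On $A$ we have $\kappa_N(Y)\ge p$, and $N^{-1/2}=O(\delta)$ by \eqref{eq:cap}. Hence $|\xi_n(t_j)|\le C\delta\sqrt N$ for all $n$, including $n=I$. Put
\[
\nu_j=\E[\xi(t_j)\mid A],\qquad \Sigma_{jk}={\rm Cov}[\xi(t_j),\xi(t_k)\mid A],\qquad \Gamma_{jk}=\dH_{\theta(t_j)}\Sigma_{jk}\dH_{\theta(t_k)}^T .
\]
Since $\E\xi=0$, the Cauchy--Schwarz inequality and uniform integrability give
\[
|\nu_j|\le\frac{\sqrt{a_N}}{1-a_N}\,\E\big[|\xi(t_j)|^21_{A^c}\big]^{1/2}=o(N^{-1/2}),\qquad \Sigma_{jk}=\frkc(t_j,t_k)+o(1).
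\]
The conditional variance of any linear combination of the $\psi(t_j)$ is at most $(1-a_N)^{-1}$ times its unconditional variance. This proves the first and the last claim of (a).

Next,
\[
W_N(t_j)=N^{-1/2}\sum_{n\ne I}\big(\xi_n(t_j)-\nu_j\big)+o(1).
\]
The terms of this normalized sum are bounded by $C\delta$ and have total variance $O(1)$. Bernstein's inequality and a union bound give $\max_j|W_N(t_j)|=O_\Prb(\sqrt L)$. Likewise, the terms of $N^{-1}\sum_{n\neq I}\xi_n(t_j)\xi_n(t_k)^T$ are bounded by $C\delta^2$ and have total variance $O(\delta^2)$. So these sums deviate from their means by $O_\Prb(\delta\sqrt L+\delta^2L)=O_\Prb(L^{-5/2})$. The means are $\Sigma_{jk}+O(1/N)$, the term $n=I$ contributes $O(\delta^2)$, and centring at $\hat\theta_N$ contributes $O_\Prb(L/N)$. Hence the sample covariance of $Y(t_j)$ and $Y(t_k)$ is $\Sigma_{jk}+o_\Prb(1/L)$.

By \eqref{eq:cap} we have $|\hat\theta_N(t_j)-\theta(t_j)|=o_\Prb(N^{-1/4})$, and therefore $\dH_{\hat\theta_N(t_j)}=\dH_{\theta(t_j)}+o_\Prb(1/L)$. This completes the proof of (a).

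\emph{Proof of (b):} The same estimates and the mean value theorem show that
\begin{equation}\label{eq:lin}
T_N(t_j)=\sum_{n\ne I}\frac{\dH_{\theta(t_j)}(\xi_n(t_j)-\nu_j)}{\sqrt{(N-1)\Gamma_{jj}}}+o_\Prb(1).
\end{equation}
The summands are conditionally i.i.d., centred and bounded by $C\delta$. The covariance of their sum is the correlation matrix $\Lambda$ of $\Gamma$.

By compactness there is an $m$ such that every $\psi(s)$ has correlation at least $3/4$ with one of $\psi(t_1),\ldots,\psi(t_m)$. By (a) and Lemma \ref{lem:anti}, $\Phi_N$ is Lipschitz with constant $2m$, with probability tending to one. Since $\delta L^2\to0$, Lemma \ref{lem:lind}(b) and \eqref{eq:lin} give
\begin{equation}\label{eq:kolm}
\sup_x\big|\Prb(M_N\le x\mid\mathcal F_N)-\Phi_N(x)\big|=o_\Prb(1).
\end{equation}
Given the data, $(T_N^g(t_j))_j$ is Gaussian with covariance $\Lambda+o_\Prb(1/L)$. By Lemma \ref{lem:lind}(a), the distribution function of its maximum norm is also within $o_\Prb(1)$ of $\Phi_N$. Both claims follow.

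\emph{Proof of (c):} As $\Phi_N$ is $\mathcal F_N$-measurable, \eqref{eq:kolm} shows that $\Phi_N(M_N)$ is asymptotically uniform on $(0,1)$. By (b) and the Lipschitz property, $\Phi_N(\hat q_\alpha+x_N)\to1-\alpha$ in probability. The event in (c) lies between $\{\Phi_N(M_N)<\Phi_N(\hat q_\alpha+x_N)\}$ and the same event with a weak inequality.
\end{proof}

We record two consequences. On the event in the last claim of (a), $\sqrt2(\tilde G(t_j))_j$ has the law of $\zeta$ plus an independent centred Gaussian vector. For fixed $\Gamma$ and every seminorm $F$, Jensen's inequality then gives
\begin{equation}\label{eq:jensen}
\E F(\zeta)\le\sqrt2\,\E F\big((\tilde G(t_j))_{j\le\hat p}\big).
\end{equation}
Moreover, (b) and Markov's inequality give, uniformly in $x$,
\begin{equation}\label{eq:qtail}
\Prb(\hat q_\alpha>x)\le\frac2\alpha\,\E[1-\Phi_N(x)]+o(1)=\frac2\alpha\,\Prb(M_N>x)+o(1).
\end{equation}

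\subsection{A Multiplier Bootstrap Limit Theorem for Grid Residuals}

Let $\pi_ps$ be the point of $t_1,\ldots,t_p$ nearest to $s$, with ties broken by the smallest index. Put $\rho_p=\max_sd(s,\pi_ps)$, so that $\rho_p\downarrow0$, and write $\pi=\pi_{\hat p}$. We call $\tilde R_{N,n}\circ\pi$ the \emph{grid delta residuals}. The next theorem gives for them the conclusions of Theorem 1(b) and Theorem 3 of TDS.

\begin{theorem}\label{thm:boot}
Assume (A1) and (A2).
\begin{enumerate}
\item[(a)] $\sup_{s,t}|\hat\frkc_N(\pi s,\pi t)-\tilde\frkc(s,t)|\to0$ in probability.
\item[(b)] If $\tilde G$ is continuous, then, in probability,
\[
\sup_{\varphi\in\mathcal B}\big|\E_g\varphi(\tilde G_N^g\circ\pi)-\E\varphi(\tilde G)\big|\to0\qquad\text{and}\qquad\hat q_\alpha\to q_\alpha .
\]
Here $\mathcal B$ is the set of $1$-Lipschitz maps from $\ell^\infty(S)$ to $[-1,1]$.
\end{enumerate}
\end{theorem}

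\begin{proof}
Part (a) follows from Lemma \ref{lem:grid}(a), the uniform continuity of $\tilde\frkc$, and $\rho_{\hat p}=o_\Prb(1)$.

For (b), fix $m$ and $\epsilon>0$. If $\hat p\ge m$, then $d(\pi s,\pi_ms)\le2\rho_m$. Consider the increments $\tilde G_N^g(t_j)-\tilde G_N^g(t_k)$ with $j,k\le\hat p$ and $d(t_j,t_k)\le2\rho_m$. Given the data, they form a Gaussian vector of dimension at most $\hat p^2$. Its covariances differ by $o_\Prb(1/L_{\hat p})$ from those of the increments $\zeta_j-\zeta_k$. Lemma \ref{lem:lind}(a), Markov's inequality and \eqref{eq:jensen} yield
\[
\Prb_g\big(\|\tilde G_N^g\circ\pi-\tilde G_N^g\circ\pi_m\|_\infty>2\epsilon\big)\le\sqrt2\,\epsilon^{-1}\E\,w(\tilde G,2\rho_m)+o_\Prb(1).
\]
The expectation tends to zero as $m\to\infty$, because the norm of a continuous Gaussian process is integrable. For fixed $m$, the conditional law of $\tilde G^g_N\circ\pi_m$ is determined by an $m\times m$ covariance matrix and converges in probability to the law of $\tilde G\circ\pi_m$. Also $\tilde G\circ\pi_m\to\tilde G$ uniformly. Letting $N\to\infty$, $m\to\infty$ and $\epsilon\to0$ in this order proves the first claim.

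By (a), $\hat\sigma_N\circ\pi\to\sigma$ uniformly in probability. Hence the conditional law of $\|T_N^g\circ\pi\|_\infty$ converges to that of $\|Z\|_\infty$, and Lemma \ref{lem:support} gives $\hat q_\alpha\to q_\alpha$.
\end{proof}

\subsection{Simultaneous Confidence Bands}

We keep the centre $\hat\eta_N(s)$ of the plain band and use the half-width
\begin{equation}\label{eq:band}
h_N(s)=\frac{\hat q_\alpha\,\hat\sigma_N(\pi s)}{\sqrt N}+\mrg_N\big(d(s,\pi s)\big).
\end{equation}
Nothing in this construction depends on the law of $Y$.

\begin{theorem}\label{thm:SCB}
Assume (A1) and (A2), and let $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] The band is asymptotically exact:
\[
\lim_{N\to\infty}\Prb\big(|\hat\eta_N(s)-\eta(s)|\le h_N(s)\text{ for all }s\in S\big)=1-\alpha .
\]
\item[(b)] If $D_N\rightsquigarrow\tilde G$ in $C(S)$, then $\sup_s|\sqrt N\,h_N(s)-q_\alpha\sigma(s)|\to0$ in probability.
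\item[(c)] If $\|\hat\eta_N-\eta\|_\infty=O_\Prb(b_N)$ for a non-increasing positive sequence $(b_N)$, then $\sup_sh_N(s)=O_\Prb(b_{\lfloor N/2\rfloor})$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Proof of (a):} Since $\rho_{\hat p}=o_\Prb(1)$, Proposition \ref{prop:margin} shows that
\[
z_N=\sup_{s\in S}\Big(|D_N(s)-D_N(\pi s)|-\sqrt N\,\mrg_N\big(d(s,\pi s)\big)\Big)_+=o_\Prb(1).
\]
By Theorem \ref{thm:boot}(a), $\underline\sigma_N=\min_{j\le\hat p}\hat\sigma_N(t_j)$ converges in probability to $\min\sigma>0$. If $M_N\le\hat q_\alpha-z_N/\underline\sigma_N$, then for every $s$
\[
|D_N(s)|\le M_N\hat\sigma_N(\pi s)+\sqrt N\,\mrg_N\big(d(s,\pi s)\big)+z_N\le\sqrt N\,h_N(s).
\]
Conversely, the margin vanishes on the grid, so coverage implies $M_N\le\hat q_\alpha$. By Lemma \ref{lem:grid}(c), both bounding events have limiting probability $1-\alpha$.

\emph{Proof of (b):} The processes $D_N$ and $\sqrt N(\hat\eta^{(i)}-\eta)$, $i=1,2$, are asymptotically equicontinuous. Hence $\sqrt N\,\mrg_N(\rho_{\hat p})=o_\Prb(1)$. Theorem \ref{thm:boot} applies to the first term of \eqref{eq:band}.

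\emph{Proof of (c):} We have $M_N\le\|D_N\|_\infty/\underline\sigma_N=O_\Prb(\sqrt Nb_N)$, so $\hat q_\alpha=O_\Prb(\sqrt Nb_N)$ by \eqref{eq:qtail}. The sum defining the margin is at most $4\sum_i\|\hat\eta^{(i)}-\hat\eta_N\|_\infty=O_\Prb(b_{\lfloor N/2\rfloor})$. In particular, it is below $N$ with probability tending to one.
\end{proof}

\begin{remark}
The error probability $\alpha$ is spent on the grid, and without the fCLT the band may be wider than necessary between grid points. Parts (b) and (c) bound this cost. Part (a) holds even if $Z$ is unbounded, so that $q_\alpha$ does not exist, or if $\E\|Y\|_\infty=\infty$.
\end{remark}

If the parameter is known to be smooth, the margin can be replaced by interpolation, which is the idea of \cite{BK,Bastian}. For a fixed law, the next result extends the undivided multiplier band of \cite[Theorem 1]{Bastian} to non-linear parameters under a weaker moment condition. Its coverage statement does not need $Z$ to be bounded.

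\begin{corollary}
Let $S=[0,1]$, $t_1=0$ and $t_2=1$, and let $p_N$ in \eqref{eq:cap} grow at most polynomially. Assume (A2) and $\E[\|Y\|_\infty^2\log^6(e+\|Y\|_\infty)]<\infty$. Suppose that $\eta$ is uniformly within $o(N^{-1/2})$ of its linear interpolant at $t_1,\ldots,t_{p_N}$. Then the band obtained by linear interpolation of $\hat\eta_N(t_j)\pm h_N(t_j)$, $j\le\hat p$, has asymptotic coverage $1-\alpha$. If $\E\sup_j|Z(t_j)|<\infty$, its width is $O_\Prb(N^{-1/2})$.
\end{corollary}

\begin{proof}
The moment condition implies (A1) and $\Prb(\hat p<p_N)\le N\Prb(\|Y\|_\infty>\sqrt NL_{p_N}^{-3})\to0$. On $\{\hat p=p_N\}$ the coverage event lies between $\{M_N\le\hat q_\alpha-o(1)/\underline\sigma_N\}$ and $\{M_N\le\hat q_\alpha\}$, so Lemma \ref{lem:grid}(c) applies. The claim on the width follows from \eqref{eq:jensen} and \eqref{eq:qtail}.
\end{proof}

\subsection{Examples}

\textbf{Moments.} Let $Y=(X^{r_1},\ldots,X^{r_K})$ with $r_1<\cdots<r_K$. Since $X^{2r_k}\le1+X^{2r_K}$, (A1) holds as soon as $s\mapsto\E X^{2r_K}(s)$ is finite and continuous. It suffices that $\sup_s\E|X(s)|^{2r_K+\epsilon}<\infty$ for some $\epsilon>0$, which covers every Gaussian process with continuous paths. The assumptions of TDS imply $\E\|X\|_\infty^{2r_K}<\infty$ and the fCLT \cite[Lemma 1 and Corollary 1]{TDS}. They are thus a special case of the setting of Theorem \ref{thm:SCB}(b).

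\medskip
\noindent\textbf{Cohen's $d$, skewness and kurtosis.} Here $H$ is smooth only where the variance is positive. Suppose that ${\rm Var}\,X(s)>0$ for all $s$. By uniform integrability, $X$ clipped at a high enough level has variance at least $2c$ everywhere, for some $c>0$. Clipping does not increase a sample variance. By Mourier's law for the clipped process, the sample variances of the full sample and of both halves exceed $c$ on all of $S$, with probability tending to one. We may therefore cut off $H$ smoothly where the variance is below $c$ without changing the band. So Theorem \ref{thm:SCB} applies to these statistics under (A1) and (A2), for instance with $p_N=N$.

\section{Necessity of the Functional Central Limit Theorem}\label{sec:converse}

We now return to the plain band and assume, as TDS do, that the Gaussian limit is continuous. In this section the multipliers may have any law with mean zero, variance one and a finite third absolute moment. Let $\hat q_\alpha^S$ be the $(1-\alpha)$-quantile of $\|T_N^g\|_\infty$ under $\Prb_g$, which is the bootstrap quantile of TDS. Let $T_N^\circ$ stand for $T_N$ or $T_N^g$. We say that $T_N^\circ$ \emph{undercovers} at level $\alpha$ if
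\begin{equation}\label{eq:under}
\liminf_{N\to\infty}\Prb\big(\|T_N^\circ\|_\infty\le q_\alpha+\epsilon'\big)<1-\alpha\qquad\text{for some }\epsilon'>0 .
\end{equation}
If $T_N$ undercovers, the plain band is not asymptotically valid, whether $q_\alpha$ is known or consistently estimated. If $T_N^g$ undercovers, then $\hat q^S_\alpha$ is not consistent, since $\Prb(\|T_N^g\|_\infty\le\hat q_\alpha^S)\ge1-\alpha$.

The following lemma allows us to alter a few observations.

\begin{lemma}\label{lem:insert}
Assume (A1) and (A2), and let $Z$ be continuous. Along a subsequence of sample sizes, let $Q_N$ be a law under which the $N$ curves and the multipliers are independent, $m$ curves have density $\phi$ with respect to $P$, and all other variables keep their laws. Here $m$ and $\phi$ may depend on $N$, and $m^2\,\E\phi^2(Y)\le BN$ for a constant $B$. Put
\[
\mathcal E_{N,p}=\Big\{\max_{j\le p}|T^\circ_N(t_j)|<q_\alpha,\ \ \|T_N^\circ\|_\infty>q_\alpha+\epsilon\Big\}.
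\]
If there are $\gamma,\epsilon>0$ with $\liminf_NQ_N(\mathcal E_{N,p})\ge\gamma$ for every $p$, then $T_N^\circ$ undercovers at level $\alpha$.
\end{lemma}

\begin{proof}
The event $\mathcal E_{N,p}$ is invariant under permutations of the pairs $(Y_n,g_n)$. Hence $Q_N(\mathcal E_{N,p})=\E[\mathcal L\,1_{\mathcal E_{N,p}}]$, where $\mathcal L$ is the average of $\prod_{n\in J}\phi(Y_n)$ over all $m$-subsets $J$ of $\{1,\ldots,N\}$. Let $u=\E\phi^2(Y)\ge1$ and let $J,J'$ be independent uniform $m$-subsets. A given $k$-set lies in $J'$ with probability at most $(m/N)^k$, so
\[
\E\mathcal L^2=\E u^{|J\cap J'|}\le\sum_{k=0}^m\binom mk(u-1)^k\Big(\frac mN\Big)^k\le e^B .
\]
By the Cauchy--Schwarz inequality, $\Prb(\mathcal E_{N,p})\ge e^{-B}Q_N(\mathcal E_{N,p})^2$. For $0<\epsilon'\le\epsilon$,
\[
\Prb\big(\|T^\circ_N\|_\infty\le q_\alpha+\epsilon'\big)\le\Prb\Big(\max_{j\le p}|T_N^\circ(t_j)|\le q_\alpha+\epsilon'\Big)-\Prb(\mathcal E_{N,p}).
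\]
The finite dimensional distributions of $T^\circ_N$ converge to those of $Z$. Letting $N\to\infty$ and then $p\to\infty$ bounds the lower limit in \eqref{eq:under} by $\Prb(\|Z\|_\infty\le q_\alpha+\epsilon')-e^{-B}\gamma^2$. This is below $1-\alpha$ for small $\epsilon'$.
\end{proof}

We also need the following observation. Suppose that the finite dimensional distributions of continuous processes $U_n$ converge to those of a continuous process $U$, but that $U_n$ does not converge weakly. Then there are $n_k\to\infty$ and random points $s_k$, depending only on $U_{n_k}$, such that
\begin{equation}\label{eq:witness}
\big((U_{n_k}(t_j))_{j\ge1},\,s_k,\,U_{n_k}(s_k)\big)\rightsquigarrow\big((U(t_j))_{j\ge1},\,s_*,\,U(s_*)+\Delta\big),\qquad\Prb(\Delta\ne0)>0 .
\end{equation}
For real-valued processes $\Delta$ takes values in $[-\infty,\infty]$. For vector-valued ones we assume $\|U_n\|_\infty=O_\Prb(1)$, and then $\Delta$ is finite.

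To see this, note that $(U_n)$ is not asymptotically equicontinuous. So $\Prb(w(U_{n_k},\delta_k)>\epsilon)>\epsilon$ for some $\epsilon>0$, $\delta_k\to0$ and $n_k\to\infty$. Let $(s_k,s_k')$ attain this modulus. By tightness, the variables in \eqref{eq:witness} and $(s_k',U_{n_k}(s_k'))$ converge jointly along a subsequence. The two points have the same limit $s_*$, while the limits of the two values differ with positive probability (or one of them is infinite). So \eqref{eq:witness} holds for $s_k$ or for $s_k'$.

\subsection{A Single Statistic}

\begin{theorem}\label{thm:single}
Assume (A2) and $\E\|Y\|_\infty^2<\infty$, and let $\tilde G$ be continuous. If $D_N\rightsquigarrow\tilde G$, the plain band has asymptotic coverage $1-\alpha$ for every $\alpha$. Otherwise $T_N$ undercovers at every level.
\end{theorem}

\begin{proof}
By Mourier's law, $\hat\theta_N\to\theta$ and $\hat\sigma_N\to\sigma$ uniformly. This gives the first claim.

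Suppose that $D_N$ does not converge weakly, and apply \eqref{eq:witness} to $U_n=D_n/\sigma$ and $U=Z$. We use the notation $\mathcal S$, $z_f$ and $\varrho$ of Lemma \ref{lem:support}. Choose $(z_0,s_0,\Delta_0)$ in the support of $(Z,s_*,\Delta)$ with $\Delta_0\ne0$. Then $z_0\in\mathcal S$. So there is a bounded centred $f$ for which $z_0+z_f$ is as close as we like to $x\,{\rm sign}(\Delta_0)\varrho(s_0,\cdot)$, where $x$ is slightly below $q_\alpha$. Thus we can achieve, for some $\epsilon>0$,
\[
\|z_0+z_f\|_\infty<q_\alpha,\qquad|z_0(s_0)+z_f(s_0)+\Delta_0|>q_\alpha+\epsilon .
\]
These conditions are open. Hence $(Z,s_*,\Delta)$ satisfies them with some probability $\gamma>0$.

Let $c=1+\sup|f|$ and $\phi=1+f/c$. To the sample of size $n=n_k$ append $m=\lfloor c\sqrt n\rfloor$ independent curves with density $\phi$. Put $N=n+m$ and call the resulting law $Q_N$. The mean $\bar Y'$ of the new curves converges uniformly to $\theta+\E[f(Y)\xi]/c$. Therefore
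\[
\sqrt N(\hat\theta_N-\hat\theta_n)=\frac m{\sqrt N}(\bar Y'-\hat\theta_n)\to\E[f(Y)\xi]
\]
uniformly in $Q_N$-probability. By the mean value theorem, $D_N=\sqrt{N/n}\,D_n+\sigma z_f+o_\Prb(1)$ uniformly. Also $\hat\sigma_N\to\sigma$ uniformly under $Q_N$. So $T_N(t_j)$ and $T_N(s_k)$ converge jointly to $Z(t_j)+z_f(t_j)$ and $Z(s_*)+z_f(s_*)+\Delta$. The portmanteau theorem gives $\liminf Q_N(\mathcal E_{N,p})\ge\gamma$ for all $p$, and Lemma \ref{lem:insert} applies.
\end{proof}

\subsection{A Full Set of Statistics}

Without a moment of $\|Y\|_\infty$, the estimated standard error may be very large at the points where the estimator is poor. We show that this does not rescue the band. We use three classical facts, in which $W_N^g=N^{-1/2}\sum_{n\le N}g_n\xi_n$.
\begin{enumerate}
\item[(F1)] For a Donsker class $\mathcal F$ with bounded means, $N^{-1}\sum_nf^2(Y_n)\to\E f^2(Y)$ in probability, uniformly in $f\in\mathcal F$ \cite[Lemma 2.10.14]{VW}.
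\item[(F2)] $W_N$ converges weakly if and only if $W^g_N$ does. In that case the conditional law of $W^g_N$ converges in probability to the law of $G$, in the bounded Lipschitz metric \cite[Theorems 2.9.2 and 2.9.6]{VW}.
\item[(F3)] For independent centred $\chi_i$ in a separable Banach space, the $L^{3/2}$-norm of $\|\sum_i\chi_i\|$ is at most a universal constant times $\E\|\sum_i\chi_i\|+(\E\max_i\|\chi_i\|^{3/2})^{2/3}$ \cite[Theorem 6.20]{LT}.
\end{enumerate}

\begin{theorem}\label{thm:chart}
Assume (A1) and let $G$ be continuous. Let $H_1,\ldots,H_K\in C^1(\R^K)$ satisfy (A2) and have linearly independent gradients at $\theta(s)$ for every $s$. The following are equivalent.
\begin{enumerate}
\item[(i)] $W_N\rightsquigarrow G$ in $C(S,\R^K)$.
\item[(ii)] For every $H\in C^1(\R^K)$ satisfying (A2) and every $\alpha$, the plain band has asymptotic coverage $1-\alpha$. Moreover, in probability, $\hat\frkc_N\to\tilde\frkc$ uniformly, the conditional law of $\tilde G^g_N$ converges to that of $\tilde G$, and $\hat q^S_\alpha\to q_\alpha$.
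\item[(iii)] For each $H_i$ there is an $\alpha\in(0,1)$ with $\liminf_N\Prb(\|T_N\|_\infty\le q_\alpha)\ge1-\alpha$.
\item[(iv)] For each $H_i$ there is an $\alpha\in(0,1)$ with $\hat q_\alpha^S\to q_\alpha$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
That (i) implies (ii) is standard. Sums and differences of two components of $\xi$ at two points form a Donsker class. By (F1) and polarization, the sample covariance of $Y$ converges uniformly, and hence so does $\hat\frkc_N$. With $\bar g=N^{-1}\sum_ng_n$ we have
\begin{equation}\label{eq:mult}
\tilde G_N^g=\dH_{\hat\theta_N}\big(W_N^g-\bar g\,W_N\big).
\end{equation}
The other claims follow from (F2), the delta method and Lemma \ref{lem:support}. Clearly (ii) implies (iii) and (iv).

Now suppose that (i) fails. We show that for some $i$ the statistic $T_N^\circ$ of $H_i$ undercovers at every level. This contradicts (iii) if $T_N^\circ=T_N$, and (iv) if $T_N^\circ=T_N^g$. To treat both cases at once, set $g_n\equiv1$ when $T^\circ_N=T_N$.

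\emph{Step 1: a block with a moderate defect.} We construct numbers $b_k\to\infty$ and blocks of $n_k$ curves with $n_k/b_k^2\to\ell\in\{0,1\}$. With sums running over the block, put
\[
U_k=b_k^{-1}\sum g_n\xi_n,\qquad U^0_k=b_k^{-1}\sum\xi_n,\qquad V_k(s)=b_k^{-2}\sum\xi_n(s)\xi_n(s)^T .
\]
We require that the supremum norms of these three processes are $O_\Prb(1)$ and that $V_k(t_j)\to\ell\,\frkc(t_j,t_j)$ in probability for each $j$. We also require points $s_k$, determined by the block and its multipliers, such that
\begin{equation}\label{eq:block}
\big((U_k(t_j))_j,\,s_k,\,U_k(s_k),\,V_k(s_k)\big)\rightsquigarrow\big((\ell G'(t_j))_j,\,s_*,\,\ell G'(s_*)+\Delta,\,V_*\big),
\end{equation}
where $G'$ is a copy of $G$ and $\Prb(\Delta\neq0)>0$. In each of the three cases below, joint convergence is obtained from tightness by passing to a subsequence.

\emph{Case 1: $x^2\Prb(\|\xi\|_\infty>x)\not\to0$.} Summing over dyadic shells shows that there are $b_k\to\infty$ for which $A_k=\{b_k<\|\xi\|_\infty\le2b_k\}$ satisfies $\inf_kb_k^2\Prb(A_k)>0$. The block is one curve conditioned on $A_k$, so $\ell=0$. Let $s_k$ maximize $|\xi_1|$. For every $j$ and $\epsilon>0$ we have $\Prb(|\xi(t_j)|>\epsilon b_k\mid A_k)\to0$, because $\xi(t_j)$ has a second moment. So $U_k(t_j)$ and $V_k(t_j)$ tend to zero. On the other hand $|U_k(s_k)|\ge|g_1|$, which gives $\Prb(\Delta\ne0)>0$.

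In the remaining cases $\Prb(\|\xi\|_\infty>x)\le Cx^{-2}$, and the blocks are i.i.d. with law $P$. Put $\beta_n=\E\|\sum_{i\le n}g_i\xi_i\|_\infty<\infty$, and let $\varepsilon_i$ be independent random signs. Symmetrization and Khintchine's inequality give the first of the bounds
\[
\E\Big\|\sum_{i\le n}\xi_i\Big\|_\infty+\E\Big\|\sum_{i\le n}|\xi_i|^2\Big\|_\infty^{1/2}\le C\,\E\Big\|\sum_{i\le n}\varepsilon_i\xi_i\Big\|_\infty\le\frac{C}{\E|g_1|}\,\E\Big\|\sum_{i\le n}\varepsilon_ig_i\xi_i\Big\|_\infty\le\frac{2C\beta_n}{\E|g_1|}.
\]
The second is Jensen's inequality and the third is desymmetrization. So the three norms are $O_\Prb(1)$ whenever $\beta_{n_k}=O(b_k)$.

\emph{Case 2: $\beta_{n_k}/\sqrt{n_k}\to\infty$ for some $n_k\to\infty$.} Take $b_k=\beta_{n_k}$, so that $\ell=0$, and let $s_k$ maximize $|U_k|$. Since $\Prb(\|g_1\xi_1\|_\infty>x)\le Cx^{-2}$, we have $\E\max_{i\le n}\|g_i\xi_i\|_\infty^{3/2}=O(n^{3/4})$. By (F3), the variables $|U_k(s_k)|$ are bounded in $L^{3/2}$. They have mean one, so $\E|\Delta|=1$.

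\emph{Case 3: $\beta_n=O(\sqrt n)$.} The sequence $W_n^g$ is bounded in probability. It does not converge weakly, by assumption or by (F2). Apply \eqref{eq:witness} to it and take $b_k=\sqrt{n_k}$, so that $\ell=1$.

\emph{Step 2: diluting the defect.} The gradients are linearly independent. Hence there is an $i$ such that, for $H=H_i$, the variable
\[
a=\dH_{\theta(s_*)}\Delta/\sigma(s_*)
\]
is non-zero with positive probability. Put $v=\dH_{\theta(s_*)}V_*\dH_{\theta(s_*)}^T/\sigma^2(s_*)\geq0$. Fix $\alpha$. Choose $\lambda\in(0,1)$ so small that
\[
\mathcal D=\big\{\sqrt\lambda\,|a|>q_\alpha\lambda v/2\big\}
\]
has positive probability. Complete the block to a sample of size $N=\lceil b_k^2/\lambda\rceil$ by independent curves with law $P$, and call the law of this sample $Q_N$. It is admissible in Lemma \ref{lem:insert}. Indeed, in Case 1 we have $m=1$ and $\E\phi^2(Y)=1/\Prb(A_k)=O(N)$, and otherwise $m=0$.

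The added curves are independent of $s_k$. By $L^2$-continuity, they satisfy the CLT, and the law of large numbers for $\xi\xi^T$, along every convergent sequence of points, jointly with finitely many fixed points. So we may condition on the block and combine these limits with \eqref{eq:block}. At $t_j$ and at $s_k$, the variables $W_N$ and $W_N^g$ are $O_\Prb(1)$. Hence the numerator of $T_N^\circ$ equals $\dH_\theta W_N^g+o_\Prb(1)$ at these points, by the mean value theorem or by \eqref{eq:mult}. We obtain the joint convergence
\[
T_N^\circ(t_j)\rightsquigarrow Z(t_j),\qquad T_N^\circ(s_k)\rightsquigarrow T_*=\frac{Z(s_*)+\sqrt\lambda\,a}{\sqrt{1-\lambda\ell+\lambda v}} .
\]
Here $Z=\sqrt{\lambda\ell}\,Z'+\sqrt{1-\lambda\ell}\,Z''$ with $Z'=\dH_\theta G'/\sigma$, and $Z''$ is a copy of $Z'$ that is independent of the limit in \eqref{eq:block}.

Condition on that limit. Since $Z'$ lies in the linear space $\mathcal S$ and $\lambda\ell<1$, the conditional support of $Z$ is $\mathcal S$. On $\mathcal D$ we have $q_\alpha+\sqrt\lambda|a|>q_\alpha\sqrt{1+\lambda v}$. Hence the open set
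\[
\big\{z:\ \|z\|_\infty<q_\alpha,\ \ |z(s_*)+\sqrt\lambda\,a|>q_\alpha\sqrt{1+\lambda v}\big\}
\]
contains $x\,{\rm sign}(a)\varrho(s_*,\cdot)\in\mathcal S$ for $x$ slightly below $q_\alpha$. It therefore has positive conditional probability. It follows that $\gamma=\Prb(\|Z\|_\infty<q_\alpha,\ |T_*|>q_\alpha+\epsilon)$ is positive for some $\epsilon>0$. The portmanteau theorem and Lemma \ref{lem:insert} complete the proof.
\end{proof}

\begin{remark}
For $K=1$ and $H_1(x)=x$, Theorem \ref{thm:chart} characterizes the validity of the classical band for the mean. The rank condition also holds for mean, variance, skewness and kurtosis as functions of the first four moments, since their Jacobian is triangular with non-zero diagonal.
\end{remark}

\section{Coverage of Simultaneous Confidence Bands in a Rough Model}\label{sec:model}

The following model consists of many independent rare peaks, in the spirit of \cite{SD}. Let $S=[0,1]$, and let $(b_m)$ be any positive sequence decreasing to zero. For $m\ge2$ put $u_m=m^{-3}$ and $J_m=\lceil e^{m^2}\rceil$. Choose tent functions $f_{m,j}$, $j\le J_m$, of height one with disjoint supports in $(2^{-m},2^{1-m})$. For an unknown array $\tau$ of zeros and ones let
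\[
X=\varepsilon+\sum_{m\ge2}b_m\sum_{j\le J_m}(\tau_{m,j}+B_{m,j}-u_m)f_{m,j},
\]
where $\varepsilon$ is a random sign, $B_{m,j}$ is Bernoulli$(u_m)$, and all these variables are independent. The parameter is the mean $\mu_\tau=\sum_{m,j}b_m\tau_{m,j}f_{m,j}$.

\begin{proposition}\label{prop:model}
\begin{enumerate}
\item[(a)] The paths of $X$ are continuous and uniformly bounded, $\sigma\ge1$, and $G$ is continuous. In particular, Theorem \ref{thm:boot} and Theorem \ref{thm:SCB}(a) apply.
\item[(b)] For every sequence of estimators $\tilde\mu_N$ there is a $\tau$ with $\Prb_\tau(\|\tilde\mu_N-\mu_\tau\|_\infty<b_N/2)\to0$.
\item[(c)] Let $b_m=1/\log\log(m+16)$. For all $\tau$ and $\alpha$, the coverage of the plain band tends to zero. The same holds if $q_\alpha$ is replaced by $\hat q^S_\alpha$ with Gaussian or Rademacher multipliers. The band \eqref{eq:band} has half-width $O_\Prb(b_N)$.
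\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Proof of (a):} Only the claim on $G$ needs an argument. By the Borel--Cantelli lemma, the largest of $J_m$ absolute standard normal variables is eventually at most $2m$. So the $m$-th block of $G$ eventually has norm at most $2mb_m\sqrt{u_m}$, which tends to zero.

\emph{Proof of (b):} Let the entries of $\tau$ be independent fair bits. If $\|\tilde\mu_N-\mu_\tau\|_\infty<b_N/2$, rounding at the peaks recovers all bits $\tau_{N,j}$. Even if the signs $\varepsilon_n$ are revealed, the bits are conditionally independent given the data. The value $\tau_{N,j}+B_{N,j}$ equals one in all $N$ curves with probability at least $u_N^N$, whichever value the bit has. So the Bayes error for each bit is at least $u_N^N/2$. All $J_N$ bits are thus recovered with probability at most
\[
(1-u_N^N/2)^{J_N}\le\exp\big(-\tfrac12e^{N^2-3N\log N}\big).
\]
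This is summable in $N$. By Fubini's theorem the claim holds for almost every $\tau$.

\emph{Proof of (c):} Write $B^{(n)}_{m,j}$ for the variables of the $n$-th curve. By Mourier's law $\hat\sigma_N\to\sigma$ uniformly, and $\sigma\to1$ uniformly on the $N$-th block. Since $J_Nu_N^N\to\infty$, with probability tending to one there is a $j$ with $B^{(n)}_{N,j}=1$ for all $n\le N$. At that peak the error of the sample mean is $(1+o_\Prb(1))b_N$. This proves the claim for $q_\alpha$.

The coefficient of $f_{m,j}$ in $\tilde G^g_N/\sqrt N$ is
\[
\frac{b_m}N\sum_n(g_n-\bar g)B^{(n)}_{m,j}=\frac{b_m}N\sum_ng_n\big(B^{(n)}_{m,j}-\bar B_{m,j}\big).
\]
For $m\ge N^{1/4}$, the left side is at most $b_m(2N)^{-1}\sum_n|g_n-\bar g|\le(\frac12+o_\Prb(1))b_N$ in absolute value, because $b_{\lceil N^{1/4}\rceil}/b_N\to1$. For $m<N^{1/4}$ there are $e^{O(\sqrt N)}$ coefficients, and the right side is conditionally sub-Gaussian with variance proxy $O(1/N)$. Their maximum is therefore $O_\Prb(N^{-1/4})$. The signs $\varepsilon_n$ contribute $O_\Prb(N^{-1/2})$. Hence $\hat q_\alpha^S/\sqrt N\le(\frac12+o_\Prb(1))b_N$, and the bootstrap band misses the mean at the peak found above.

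The same splitting, with Hoeffding's inequality, gives $\|\bar X_N-\mu_\tau\|_\infty=O_\Prb(b_N)$. Now apply Theorem \ref{thm:SCB}(c).
\end{proof}

\begin{remark}
Apply (b) to the centre of a band. It shows that no band with positive asymptotic coverage for all $\tau$ has width $o_\Prb(b_N)$ for all $\tau$. Thus no method has a guaranteed rate under (A1) and (A2), and in the model of (c) the rate of \eqref{eq:band} cannot be improved.
\end{remark}

\begin{remark}
Corollary 7 of the preprint \cite{Giessing} asserts a Gaussian approximation for $\|W_N\|_\infty$ whenever the envelope has three moments and the Gaussian process is continuous. The model of (c) meets these conditions, while $\|W_N\|_\infty\to\infty$ in probability. So that assertion cannot hold as stated.
\end{remark}

\section{Discussion}

For smooth functions of pointwise moments, asymptotically exact SCBs require no path regularity beyond continuity. What the fCLT provides is the validity of the unmodified band, and with it the width $q_\alpha\sigma/\sqrt N$. The band \eqref{eq:band} attains this width whenever the fCLT holds, so the user does not have to decide whether it does.

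Our results are asymptotic, for a fixed law and for independent, fully observed curves. They do not cover the general estimators allowed in Theorem 1 of TDS, the uniformity and regional error control of \cite{Bastian}, or the partially observed time series of \cite{BK}. We give no rate for the coverage error and have not tuned the constants in the grid rule or the margin. The slow convergence that TDS observed for skewness and kurtosis in moderate samples is a separate problem and is not addressed here.

\appendix
\section{Auxiliary Lemmas}

The first lemma is a simple case of the estimates in \cite{Chatterjee,CCK13}. We include a proof in the form that we need.

\begin{lemma}\label{lem:lind}
Let $\zeta\sim N(0,\Lambda)$ in $\R^p$, and let $\zeta'$ and $r$ be given by one of the following.
\begin{enumerate}
\item[(a)] $\zeta'\sim N(0,\Lambda')$ and $r=L_p\max_{j,k}|\Lambda'_{jk}-\Lambda_{jk}|$.
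\item[(b)] $\zeta'$ is a sum of $n$ i.i.d. centred vectors with entries bounded by $\delta$, its covariance is $\Lambda$, all $\Lambda_{jj}=1$, and $r=L_p^2\delta$.
\end{enumerate}
For every $\epsilon>0$ there is a constant $C_\epsilon$, depending only on $\epsilon$, such that for all $x$
\[
\Prb(|\zeta|_\infty\le x-\epsilon)-C_\epsilon r\le\Prb(|\zeta'|_\infty\le x)\le\Prb(|\zeta|_\infty\le x+\epsilon)+C_\epsilon r .
\]
\end{lemma}

\begin{proof}
Append the negatives of all coordinates, so that $|\cdot|_\infty$ becomes the maximum of $2p$ coordinates. Put $\beta=2L_p/\epsilon$ and $F(z)=\beta^{-1}\log\sum_je^{\beta z_j}$. Then $0\le F(z)-\max_jz_j\le\epsilon/2$. Take a smooth $\chi$ with $1_{(-\infty,\epsilon/2]}\le\chi\le1_{(-\infty,\epsilon]}$ and put $f=\chi(F-x)$. Then $f$ lies between the indicators of $\{\max_jz_j\le x\}$ and $\{\max_jz_j\le x+\epsilon\}$. So it suffices to show $|\E f(\zeta)-\E f(\zeta')|\le C_\epsilon r$ for all $x$.

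Let $u_j(z)=e^{\beta z_j}/\sum_ke^{\beta z_k}$. The $k$-th derivative of $F$ in direction $y$ is $\beta^{k-1}$ times the $k$-th cumulant of $(y_j)$ under the weights $u_j(z)$. The chain rule gives
\[
\sum_{j,k}|\partial_j\partial_kf|\le C_\epsilon L_p,\qquad|{\rm d}^3f_z(y,y,y)|\le C_\epsilon L_p^2\sum_ju_j(z)|y_j|^3 .
\]
In case (a), take $\zeta$ and $\zeta'$ independent. By Gaussian integration by parts, the derivative of $t\mapsto\E f(\sqrt t\,\zeta'+\sqrt{1-t}\,\zeta)$ is $\frac12\sum_{j,k}(\Lambda'_{jk}-\Lambda_{jk})\E\,\partial_j\partial_kf$. The first bound proves the claim.

In case (b) we may assume $r\le1$, so that $\beta\delta\le2/\epsilon$. Also $n^{-1/2}\le\delta$. Replace the summands one at a time by Gaussian vectors with the same covariance. In each step the Taylor terms of order at most two cancel in expectation. For $0\le t\le1$, Jensen's inequality gives $u_j(z+ty)\le u_j(z)e^{\beta|y_j-\bar y|}$, where $\bar y=\sum_ku_k(z)y_k$. For fixed $z$,
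\[
\E\big[|y_j|^3e^{\beta|y_j-\bar y|}\big]\le C_\epsilon\,\delta/n .
\]
This is immediate if $y$ is an original summand, and follows from the Cauchy--Schwarz inequality if $y$ is its Gaussian replacement. So each of the $n$ steps costs at most $C_\epsilon L_p^2\delta/n$.
\end{proof}

\begin{lemma}\label{lem:anti}
Let $\zeta\sim N(0,\Lambda)$ have unit variances. Suppose that for every $j$ there is an $i\le m$ with $\Lambda_{ij}\ge1/2$. Then the distribution function of $|\zeta|_\infty$ is Lipschitz with constant $2m$.
\end{lemma}

\begin{proof}
The variable $|\zeta|_\infty$ is the largest of the $2m$ variables $\max\{\pm\zeta_j:\Lambda_{ij}\ge1/2\}$. Fix $i$ and a sign, and condition on $(\zeta_j-\Lambda_{ij}\zeta_i)_j$, which is independent of $\zeta_i$. The maximum is then an increasing function of $\pm\zeta_i$ with slope at least $1/2$. It falls in a given interval of length $\epsilon$ with probability at most $2\epsilon/\sqrt{2\pi}\le\epsilon$. A union bound completes the proof.
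\end{proof}

\begin{lemma}\label{lem:support}
Assume (A1) and (A2), and let $Z$ be continuous with covariance $\varrho$. The support $\mathcal S$ of $Z$ is the closure in $C(S)$ of the linear space of functions $z_f=\E[f(Y)\psi]/\sigma$, where $f$ is bounded and measurable with $\E f(Y)=0$. It contains every $\varrho(s,\cdot)$, and $\|\varrho(s,\cdot)\|_\infty=\varrho(s,s)=1$. The distribution function of $\|Z\|_\infty$ is continuous, and it is strictly increasing on $(0,\infty)$.
\end{lemma}

\begin{proof}
The support of a centred Gaussian measure on a separable Banach space is the closure of its Cameron--Martin space \cite[Theorem 3.6.1]{Bogachev}. Since $Z$ and $\psi/\sigma$ have the same covariance, this space is $\{z_f:f\in L^2(P)\}$. We have $\|z_f\|_\infty\le\|f\|_{L^2(P)}$, and $z_f=0$ for constant $f$. So the bounded centred $f$ give a dense subspace. The choice $f(Y)=\psi(s)/\sigma(s)$ gives $\varrho(s,\cdot)$.

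For $0<x<x'$, the open set $\{x<\|z\|_\infty<x'\}$ meets $\mathcal S$, which gives strict monotonicity. By Lemma \ref{lem:anti}, the distribution functions of $\max_{j\le p}|Z(t_j)|$ have a common Lipschitz constant for large $p$. Their limit is the distribution function of $\|Z\|_\infty$, which is therefore continuous.
\end{proof}

\end{document}
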